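\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\eps}{\widehat\varepsilon}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Stab}{\operatorname{Stab}}
\newcommand{\Top}{\operatorname{Top}}
\newcommand{\Proj}{\operatorname{Proj}}

\title{A Witness Proof of CertBind\\ from Retrieval Errors to One Clean Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multimodal connector graph offers several routes from a query to a gallery, and some routes may be corrupted. The main theorem of CertBind turns the coordinate median of their outputs into a finite-sample top-$k$ certificate. We give a simpler, self-contained proof with the same hypotheses and constants. The proof follows an error back to a single witness. At the query scale, a missed item has a rival that displaced it. At the path scale, the resulting error is matched in one coordinate by one uncorrupted route. At the calibration scale, only a small fraction of owners can have such a route. No auxiliary lemma or cited coverage theorem is needed, and ties, parity, and infinite thresholds require no separate cases. With a cover-based aggregator, the same proof applies even when most routes are contaminated. We also derive the companion identification theorem from one reflection formula.
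\end{abstract}

\section{Introduction}
Small learned connectors let frozen encoders exchange representations across modalities \citep{wang2023cmcr}. A graph of connectors can answer one query along several routes. These routes may share edges, so one faulty connector can spoil many of them.

\citet{cao2026certbind} introduced CertBind to decide when the resulting retrieval can be trusted. Their development culminates in the calibrated sparse-graph prediction set theorem, their Theorem~3, which we call the main theorem. It provides a recovery radius, a candidate set covering the true top-$k$ items, a margin test for a unique answer, and a bound on wrong certificates.

Their proof starts from the conformal coverage event and controls every object on that event. All uncorrupted routes lie in a box. The two central order statistics of every coordinate lie in the box, and so does their average. Every gallery score then lies in an interval, and a count of interval endpoints excludes the remaining items. An error, however, needs only two gallery items, one coordinate, and one route to explain it. We find these witnesses directly.

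This note makes three contributions.
\begin{enumerate}
\item \textbf{A witness proof of the main theorem.} Three short counts prove Theorem~\ref{thm:main} at full strength. The only outside fact used is the Cauchy--Schwarz inequality.
\item \textbf{A certificate without a clean majority.} The proof needs only one uncorrupted route on each side of the estimate. With a known cover-based trimming idea, it gives the same radius under a strictly weaker graph condition.
\item \textbf{Task identification from one reflection.} One explicit formula supplies both impossibility claims in the node-scale theorem of CertBind.
\end{enumerate}
Section~\ref{sec:main} contains the main proof and does not depend on Section~\ref{sec:node}.

\section{Related Work}
\paragraph{Connector certificates and conformal calibration.}
The closest work is \citet{cao2026certbind}. Both theorem statements below are theirs, and their proofs are the only earlier ones we know. Our calibration count is the standard split-conformal argument \citep{vovk2005conformal}, with the threshold augmented by $+\infty$ as in \citet{tibshirani2019shift}. \citet{dubey2026byzantine} also reduce several guarantees under Byzantine reports to one clean rank event, in a different model.

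\paragraph{Robust aggregation over shared paths.}
The resistance of a median to a corrupted minority is classical \citep{huber2009robust}. \citet{su2014multihop} trim extreme messages according to the size of a cover of their paths. \citet{maurer2014reliable} characterize reliable communication in dynamic networks by a path cut exceeding twice the fault budget. Corollary~\ref{cor:cover} adapts this trimming idea and this threshold to connector edges.

\paragraph{Top-$k$ inference from score differences.}
Pairwise score differences are a standard tool for rank confidence sets and top-$k$ screening \citep{fan2022ranking}. Exact recovery under a gap of twice the score error is also well known, and appears for example in \citet{li2026lowrank}. Our query-scale step is the usual exchange argument for such statements.

Each of these tools is established. The contribution here is an arrangement that reaches the certificate with fewer intermediate statements.

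\section{Setting, Threat Model, and Certificate Notation}\label{sec:setting}
\paragraph{Routes and corruption.}
Let $\calP$ be a fixed family of $m\ge1$ paths in a directed graph, each regarded as a nonempty set of edges. The majority path-transversal budget is
\[
\kappa_{1/2}(\calP)=\min\bigl\{|F| : \text{the edge set $F$ meets at least $\lceil m/2\rceil$ paths of $\calP$}\bigr\}.
\]
A future query has clean target $y^*\in\R^d$, and path $p$ returns $y_p\in\R^d$. From now on $F$ denotes the set of corrupted edges. A path is \emph{clean} when it avoids $F$. All other outputs are arbitrary.

The estimate $\widehat y$ is the coordinate median of the outputs, with the two middle values averaged when $m$ is even. We use only the defining property of a median. In each coordinate $t$, at least $\lceil m/2\rceil$ paths have $y_{p,t}\ge\widehat y_t$, and at least $\lceil m/2\rceil$ have $y_{p,t}\le\widehat y_t$.

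\paragraph{Calibration.}
An owner is one statistical unit. Calibration owner $i\in\{1,\ldots,N\}$ has target $y_i^*$, uncorrupted outputs $y_{i,p}$, and residual $Z_i=\max_{p\in\calP}\|y_{i,p}-y_i^*\|_\infty$. Let $Z_{N+1}$ be the clean-path residual of the future owner, so that
\begin{equation}\label{eq:clean}
\|y_p-y^*\|_\infty\le Z_{N+1}\qquad\text{for every clean path }p.
\end{equation}
This holds whether the future maximum is taken over the clean paths or over all paths before corruption. The proof covers both conventions.

Fix $\delta_p\in(0,1)$ and put $h=\lceil(N+1)(1-\delta_p)\rceil$. The split-conformal threshold $\eps$ is the $h$th smallest of $Z_1,\ldots,Z_N,+\infty$. The recovery radius is $\rho=\sqrt d\,\eps$.

\paragraph{Retrieval.}
The gallery vectors $g_1,\ldots,g_J$ have Euclidean norm at most one, and $1\le k<J$. The set $\Top_k(y)$ indexes the $k$ largest values of $\langle y,g_j\rangle$ under a fixed tie rule. Write $S_k^*=\Top_k(y^*)$ and $\widehat S_k=\Top_k(\widehat y)$. The observed scores $s_j=\langle\widehat y,g_j\rangle$ have sorted values $s_{(1)}\ge\cdots\ge s_{(J)}$ and boundary gap $\widehat\gamma_k=s_{(k)}-s_{(k+1)}$.

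CertBind keeps item $j$ when $s_j+\rho$ is at least the $k$th largest of the numbers $s_i-\rho$. Its candidate set is therefore
\begin{equation}\label{eq:cand}
\calC_k=\{j : s_j\ge s_{(k)}-2\rho\}.
\end{equation}
The output is \textsc{Certified} when $|\calC_k|=k$. Otherwise the method abstains and reports $\calC_k$.

\section{Node-Scale Task Identification from One Reflection}\label{sec:node}
At the node scale, the question is whether anchors determine the retrieval scores. Let $W$ be an $r$-dimensional Euclidean space containing the query span $Q$, the gallery span $G_v$, and the columns of the anchor matrix $A$. In the chart model, structural observations are invariant under $\mathsf O(W)$. The remaining ambiguity is $\Stab(A)=\{R\in\mathsf O(W):RA=A\}$. Scores are \emph{identifiable} when $\langle Rq,g\rangle=\langle q,g\rangle$ for all $R\in\Stab(A)$, $q\in Q$, and $g\in G_v$.

\begin{theorem}[Task identification; Theorem~1 of Cao et al.]\label{thm:node}
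Let $S$ be the column span of $A$, and let $U$ be its orthogonal complement in $W$.
\begin{enumerate}
\item Scores are identifiable exactly when $\Proj_{G_v}(R-I)\Proj_Q=0$ for all $R\in\Stab(A)$.
\item $\Stab(A)=I_S\oplus\mathsf O(U)$, and scores are identifiable exactly when $Q\subseteq S$ or $G_v\subseteq S$.
\item For $Q=G_v=W$, the condition is $\rank(A)=r$. If it fails, a reflection in $\Stab(A)$ reverses a two-item ranking.
\item Let $\rank(A)=r$ and $B=R_*A+E$, where $R_*\in\mathsf O(W)$ and $\|E\|_{\rm op}\le\eta_A$. Put $\widetilde R=BA^\dagger$ and $\delta_A=\eta_A/\sigma_r(A)$. Then $\|\widetilde R-R_*\|_{{\rm op},W}\le\delta_A$, and $\|\widetilde R^\top R_*q-q\|_2\le\delta_A$ for every unit $q\in W$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim restates the definition. An orthogonal map fixes the anchors exactly when it is the identity on $S$, and it then preserves $U$. This describes $\Stab(A)$. If $R$ fixes $q$ or $g$, then $\langle Rq,g\rangle=\langle q,g\rangle$. Either containment therefore gives identifiability.

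For nonzero $w\in U$, the reflection $H_w=I-2ww^\top/\|w\|_2^2$ \citep{householder1958} lies in $\Stab(A)$ and satisfies
\begin{equation}\label{eq:reflect}
\langle q,g\rangle-\langle H_wq,g\rangle=2\langle q,w\rangle\langle g,w\rangle/\|w\|_2^2.
\end{equation}
If both containments fail, choose $q\in Q$ and $g\in G_v$ with nonzero projections $q_U,g_U$ onto $U$. Choose the sign of $g$ so that $\langle q_U,g_U\rangle\ge0$. Then $w=q_U+g_U$ makes both factors in Eq.~\eqref{eq:reflect} positive, so the score changes. This proves the second claim and the rank condition in the third. For a unit $w\in U$, the same reflection exchanges the scores $1$ and $-1$ of query $w$ on the gallery $\{w,-w\}$.

The last claim follows as in the source. Since $AA^\dagger=I_W$, we have $\widetilde R-R_*=EA^\dagger$, whose norm is at most $\delta_A$. Also $\widetilde R^\top R_*q-q=(\widetilde R-R_*)^\top R_*q$.
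\end{proof}

\section{Path-Scale and Query-Scale Certification from One Clean Path}\label{sec:main}
At the path and query scales, every failure leads back to the event $Z_{N+1}>\eps$.

\begin{theorem}[Calibrated prediction set; Theorem~3 of Cao et al.]\label{thm:main}
Suppose that $Z_1,\ldots,Z_{N+1}$ are exchangeable and that $|F|\le b<\kappa_{1/2}(\calP)$. Then
\begin{gather}
\Pp(\|\widehat y-y^*\|_2\le\rho)\ge1-\delta_p,\label{eq:radius}\\
\Pp(S_k^*\subseteq\calC_k)\ge1-\delta_p,\label{eq:coverage}\\
|\calC_k|=k\iff\widehat\gamma_k>2\rho,\label{eq:margin}\\
\Pp\bigl(\textnormal{\textsc{Certified}}\text{ and }\widehat S_k\ne S_k^*\bigr)\le\delta_p.\label{eq:wrong}
\end{gather}
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:cand}, $\calC_k$ contains $\widehat S_k$, with equality exactly when $s_{(k+1)}<s_{(k)}-2\rho$. This is Eq.~\eqref{eq:margin}. It also shows that a wrong certificate forces $S_k^*\not\subseteq\calC_k$. All three probability bounds thus follow once we prove
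\begin{equation}\label{eq:chain}
S_k^*\not\subseteq\calC_k
\quad\Longrightarrow\quad
\|\widehat y-y^*\|_2>\rho
\quad\Longrightarrow\quad
Z_{N+1}>\eps
\end{equation}
and bound the probability of the last event by $\delta_p$.

\emph{One rival.} Let $j\in S_k^*\setminus\calC_k$. Then $j\notin\widehat S_k$, so some $i\in\widehat S_k$ lies outside $S_k^*$. This pair has $\langle\widehat y,g_i-g_j\rangle>2\rho$ and $\langle y^*,g_i-g_j\rangle\le0$. Hence
\[
2\rho<\langle\widehat y-y^*,g_i-g_j\rangle\le2\|\widehat y-y^*\|_2.
\]

\emph{One path.} If $\|\widehat y-y^*\|_2>\sqrt d\,\eps$, then $|\widehat y_t-y_t^*|>\eps$ in some coordinate $t$. In that coordinate, at least $\lceil m/2\rceil$ paths lie at or beyond the median on the side away from $y_t^*$. Since $|F|<\kappa_{1/2}(\calP)$, one of them is clean. Equation~\eqref{eq:clean} for this path gives $Z_{N+1}>\eps$.

\emph{One owner.} Let $T$ be the $h$th smallest of $Z_1,\ldots,Z_{N+1}$. Raising $Z_{N+1}$ to $+\infty$ turns $T$ into $\eps$, so $T\le\eps$. At most $N+1-h$ residuals exceed $T$. By exchangeability, each is equally likely to do so. Therefore
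\[
\Pp(Z_{N+1}>\eps)\le\Pp(Z_{N+1}>T)\le\frac{N+1-h}{N+1}\le\delta_p.\qedhere
\]
\end{proof}

\paragraph{Design consequence.}
The last event in Eq.~\eqref{eq:chain} involves only clean residuals. The conclusions therefore hold simultaneously for all galleries, all $k$, and all outputs of contaminated paths. Moreover, the median and the budget serve only to produce a clean path on a prescribed side of $\widehat y_t$. Any aggregator with such witnesses has the same certificate.

\begin{corollary}[Certification without a clean majority]\label{cor:cover}
Let $b\ge0$ be an integer such that no set of at most $2b$ edges meets every path of $\calP$. Replace the median by
\[
\widehat y_t=\min_{|F'|\le b}\ \max_{p\in\calP:\,p\cap F'=\varnothing}y_{p,t}.
\]
If the residuals are exchangeable and $|F|\le b$, then Eqs.~\eqref{eq:radius}--\eqref{eq:wrong} hold with the same $\rho$.
\end{corollary}

\begin{proof}
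Taking $F'=F$ gives a clean path with $y_{p,t}\ge\widehat y_t$. For a minimizing $F'$, some path avoids $F\cup F'$. It is clean and has $y_{p,t}\le\widehat y_t$. These two witnesses supply the path step above, and the other steps are unchanged.
\end{proof}

The condition $b<\kappa_{1/2}(\calP)$ implies this hypothesis, because two edge sets that each meet fewer than half the paths cannot together meet them all. The converse fails. Take ten routes through one edge, and add two routes that are edge-disjoint from these and from each other. Then $\kappa_{1/2}=1$, so Theorem~\ref{thm:main} allows no corrupted edge. Corollary~\ref{cor:cover} allows one, although that edge may contaminate ten of the twelve routes.

\section{From Uniform Enclosures to Single Witnesses}
Table~\ref{tab:compare} compares the two proofs of the main theorem. The earlier argument builds enclosures for the clean paths, the central order statistics, the median, and the clean scores. The witness argument builds none of them. It also applies the definition of $\kappa_{1/2}$ directly to the paths beyond the median, so the averaging rule for even $m$ plays no role. The margin calculation and the passage from coverage to correct certificates are the same in both proofs.

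\begin{table}[ht]
\centering
\small
\begin{tabular}{p{0.13\textwidth}p{0.43\textwidth}p{0.33\textwidth}}
\toprule
Scale & Cao et al. & Witness proof \\
\midrule
Calibration & invokes split-conformal coverage & counts the residuals above $T$ \\
Path & derives a strict clean majority, places it in a box, then bounds both central order statistics and their average & finds one clean path beyond the median in one coordinate \\
Query & encloses all $J$ clean scores, counts lower endpoints, then excludes items by upper endpoints & compares one exchanged pair \\
\bottomrule
\end{tabular}
\caption{Steps used by the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

The implications in Eq.~\eqref{eq:chain} can all be equivalences. Let $\mathbf 1$ be the all-ones vector, and take $F=\varnothing$, $k=1$, and the gallery $\{\pm\mathbf 1/\sqrt d\}$. Let $(Z_1,\ldots,Z_{N+1})$ be a uniform permutation of $1,\ldots,N+1$. Give owner $i$ the target $-\frac12\mathbf 1$ and the output $(Z_i-\frac12)\mathbf 1$ on every path. The retrieved item is always wrong, and its gap is $2\sqrt d\,(Z_{N+1}-\frac12)$. It is certified exactly when $Z_{N+1}>\eps$, that is, when $Z_{N+1}>h$. This has probability $(N+1-h)/(N+1)$, which is the bound obtained in the proof.

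\section{Scope and Limitations}
The original argument is already short and elementary, so the simplification is modest in size. It removes intermediate statements and includes the calibration proof, while relying on the same classical facts about medians and ranks. Our comparison is with the arguments in the main text of \citet{cao2026certbind}. We did not have their supplement. Their edge-screening theorem applies conformal ranks, Holm's procedure, and Hoeffding's inequality. The main theorem does not use it, and we do not revisit it.

As in the source, probabilities are joint over the calibration sample and one future owner. Equation~\eqref{eq:wrong} does not bound the error rate conditional on certification. Direct evaluation of the aggregator in Corollary~\ref{cor:cover} enumerates edge sets of size at most $b$, so it is suited to small budgets.

\section{Conclusion}
The CertBind retrieval certificate follows from three counts. A missed item has a rival, an inaccurate median has an equally inaccurate clean path, and few exchangeable residuals exceed their own upper quantile. These counts give every conclusion of the main theorem with its original constants.

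\end{document}
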